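\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mais}{\mathsf{MAIS}}
\newcommand{\minrank}{\mathsf{minrank}}
\newcommand{\lin}{\ell^{\mathrm{lin}}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Six Receivers: Exactly Which Alphabet Sizes Make Linear Unicast Index Codes Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-error unicast index coding in which each receiver requests one symbol from an alphabet of size $q$, and the sender transmits symbols from the same alphabet. Ong showed that linear codes are optimal for up to five receivers. We show that they are optimal for all six-receiver instances if and only if $q\not\equiv2\pmod4$ or $q\in\{2,6\}$. So five is the largest number of receivers for which linear codes are optimal over every alphabet. Among the 1,540,944 non-isomorphic six-receiver instances, exactly four have an optimal codelength that depends on $q$, and we find them without a computer search. Three of them become acyclic when three vertices are removed. For these we construct nonlinear codes that beat all linear codes for infinitely many $q$, which is known to be impossible when removing two vertices suffices.
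\end{abstract}

\section{Introduction}

Ong~\cite{ong14} proved that linear index codes are optimal for one-bit messages and at most five receivers, and left larger instances open. The result was later extended to all alphabets~\cite{ong17}. We show that this extension fails at six receivers, and we determine every alphabet size for which it fails.

\subsection{Index Coding over an Arbitrary Alphabet}

An instance is a loopless directed graph $G$ on $V=\{1,\dots,n\}$. Receiver $i$ requests $x_i\in Q$, where $|Q|=q\ge2$, and knows $x_j$ for every $j$ in its out-neighbourhood $N(i)$. Two opposite arcs form an \emph{edge}. An \emph{index code} of length $\ell$ is a map $\epsilon:Q^n\to Q^\ell$ such that $\epsilon(x)$ and $(x_j)_{j\in N(i)}$ determine $x_i$, for every $i$. The least such integer $\ell$ is denoted by $\ell_q^*(G)$.

We call a code \emph{linear} if $\epsilon$ is a homomorphism for some abelian group structure on $Q$. This covers scalar and vector linear codes over fields, rings and modules. The least length of a linear code is denoted by $\lin_q(G)$. All linear codes constructed below can be taken to be scalar linear over a product of finite fields, and over $\F_q$ when $q$ is a prime power.

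We write $\mais(G)$ for the largest order of an acyclic induced subgraph, and $\minrank(G)$ for the minrank over $\F_2$, which equals $\lin_2(G)$~\cite{bbjk}. We abbreviate $A\cup\{i\}$ to $A+i$, and $\{2,4,6\}$ to $246$.

\subsection{Four Side-Information Graphs}

The following table defines four graphs.
\[
\begin{array}{c|cccccc}
 &N(1)&N(2)&N(3)&N(4)&N(5)&N(6)\\\hline
E  &256&1346&1246&1235&1234&345\\
W_1&246&456&12&35&16&234\\
W_2&246&13&45&256&16&234\\
W_3&246&346&12&35&16&245
\end{array}
\]
We call them, and their isomorphic copies, \emph{exceptional}. No two of the four are isomorphic, since $E$ has more arcs than the others and $W_j$ has exactly $j$ edges.

Their codes come from Latin squares, that is, maps $Q^2\to Q$ that are bijective in each argument. Two Latin squares are \emph{orthogonal} if $(a,b)\mapsto(L_1(a,b),L_2(a,b))$ is a bijection. We say that three Latin squares form a \emph{whirl design} of order $q$ if
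\[
(a,b,c)\mapsto\bigl(L_1(a,b),L_2(b,c),L_3(c,a)\bigr)
\]
is a bijection. Such a triple is a representation of the rank-three whirl by partitions, in the sense of Mat\'u\v{s}~\cite{matus}.

\subsection{Existing Results}

The five-receiver theorem rests on the following result~\cite[Lemma~1]{ong14}, \cite[Theorem~1]{ong17}.

\begin{lemma}\label{lem:ong}
If $\mais(G)\ge n-2$, then $\ell^*_q(G)=\lin_q(G)=\mais(G)$ for every $q$.
\end{lemma}

Lubetzky and Stav~\cite{ls} showed that nonlinear codes can be much shorter than linear ones on large graphs. Sharififar et al.~\cite{ssa} gave a 36-receiver unicast instance on which linear codes miss even the asymptotic broadcast rate. That type of separation is stronger than ours, which holds at a fixed alphabet size. Asymptotic results for small instances, such as~\cite{abksw}, do not determine the optimal length at a fixed alphabet size.

Orthogonal Latin squares of order $q\ge2$ exist if and only if $q\notin\{2,6\}$, by the work of Tarry and of Bose, Shrikhande and Parker~\cite{bsp}. The idea of using them to make solvability depend on the alphabet comes from multicast network coding~\cite{dfz,ll}. Our treatment of length two starts from the known alignment argument~\cite{bkl,mcj}; see also~\cite{dsc}. Our converse arguments use the entropy relaxation of Blasiak et al.~\cite{bkl}.

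\subsection{Our Contributions}

We establish three theorems.

\begin{theorem}\label{thm:main}
Let $q\ge2$. We have $\ell_q^*(G)=\lin_q(G)$ for all graphs $G$ with six vertices if and only if $q\not\equiv2\pmod4$ or $q\in\{2,6\}$.
\end{theorem}

For example, with decimal digits as messages, $E$ can be served with two digits, but every linear code needs three. Theorem~\ref{thm:main} follows from a classification.

\begin{theorem}\label{thm:class}
Let $n\le6$ and $q\ge2$.
\begin{enumerate}
\item If $G$ is not exceptional, then
\[\ell_q^*(G)=\lin_q(G)=\minrank(G).\]
\item Let $G$ be exceptional and $m=\mais(G)$. Then $m=2$ for $E$, $m=3$ for each $W_j$, and
\[
\lin_q(G)=\begin{cases}m+1,&q\equiv2\pmod4,\\ m,&\text{otherwise.}\end{cases}
\]
\item $\ell_q^*(E)$ is $2$ if $q\notin\{2,6\}$, and is $3$ otherwise.
\item $\ell_q^*(W_j)$ is $3$ if a whirl design of order $q$ exists, and is $4$ otherwise. None exists for $q\in\{2,6\}$.
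\end{enumerate}
\end{theorem}

The third theorem shows that linear codes need not be optimal if the hypothesis of Lemma~\ref{lem:ong} is relaxed to $\mais(G)\ge n-3$.

\begin{theorem}\label{thm:whirl}
Let $s\ge10$ with $s\equiv2\pmod4$, and let $q$ be an odd multiple of $s(s-1)^{2s+1}$. Then a whirl design of order $q$ exists. Hence $\ell_q^*(W_j)=3<4=\lin_q(W_j)$ for $j=1,2,3$.
\end{theorem}

We do not determine whether whirl designs exist for the remaining orders $q\equiv2\pmod4$, the first of which is $10$. Theorem~\ref{thm:main} does not depend on this question.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:class}}

\subsection{Binary Solutions}

A \emph{binary solution of dimension $k$} is a family $(v_i)_{i\in V}$ that spans $\F_2^k$ and satisfies $v_i\in\operatorname{span}\{v_j:j\in N(i)\}$ for all $i$.

\begin{lemma}\label{lem:lift}
Let $0\le k\le n\le6$. A binary solution of dimension $k$ exists if and only if $\minrank(G)\le n-k$. Moreover, $\lin_q(G)\le\minrank(G)$, with equality if $q\equiv2\pmod4$.
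\end{lemma}

\begin{IEEEproof}
Given a binary linear code of length at most $n-k$, take a $k$-dimensional subspace of its kernel. A vector in this subspace that vanishes on $N(i)$ also vanishes at $i$. So the coordinate functionals on the subspace form a binary solution.

Conversely, take a binary solution. By Tutte's theorem, a binary matroid with no Fano or dual Fano minor is regular~\cite{oxley}. Both of these minors have seven elements. So, after reordering, the matroid of the $v_i$ is represented over the rationals by a totally unimodular matrix $[I_k\mid B]$. Send $Hx$, where $H=[-B^T\mid I_{n-k}]$, over any abelian group of order $q$.

Each $i$ lies in a circuit contained in $N(i)+i$. By total unimodularity, this circuit is the support of a $\{0,\pm1\}$-vector $y$ in the kernel of $[I_k\mid B]$. The vector $y$ is an integer combination of the rows of $H$. So receiver $i$ can compute $\sum_jy_jx_j$, and hence $x_i$. This proves the equivalence and the inequality.

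If $q\equiv2\pmod4$, the subgroup $Q_2=\{x\in Q:2x=0\}$ has order two. A linear encoder maps $Q_2^n$ into $Q_2^\ell$, so it restricts to a binary linear code of the same length.
\end{IEEEproof}

\subsection{Feasible Functions}

A \emph{polymatroid} will mean a monotone submodular set function $h$ with $h(\emptyset)=0$ and $h(i)\le1$ for every element $i$. We say that $A$ \emph{determines} $i$ if $h(A+i)=h(A)$. By submodularity, every superset of $A$ then determines $i$. A polymatroid on $V$ is \emph{feasible} for $G$ if $N(i)$ determines $i$ for all $i$. Its \emph{value} is $h(V)$.

A code of length $\ell\le n$ gives a feasible function of value $n-\ell$. Indeed, choose a set $C$ of exactly $q^{n-\ell}$ message vectors with the same codeword, draw $x$ uniformly from $C$, and let $h(A)$ be the base-$q$ entropy of $(x_i)_{i\in A}$.

The complement of an acyclic induced subgraph determines its vertices one after another. So every feasible $h$ satisfies
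\begin{equation}\label{eq:mais}
h(V)\le n-\mais(G),
\end{equation}
and in particular $\ell_q^*(G)\ge\mais(G)$.

\begin{lemma}\label{lem:small}
Let $n\le6$ and $k\in\{0,1,2\}$. If $G$ has a feasible function of value greater than $k-1$, then it has a binary solution of dimension $k$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:mais}, $\mais(G)\le n-k$. Deleting an arc raises $\mais$ by at most one, so we can delete arcs until it equals $n-k$. Lemmas~\ref{lem:ong} and~\ref{lem:lift} give a solution for the resulting graph, and this is also a solution for $G$.
\end{IEEEproof}

\subsection{Reduction to Three Propositions}

The next three sections prove the following statements.

\begin{proposition}\label{prop:two}
If $2\le n\le6$ and $G$ has a feasible function of value $n-2$, then $\minrank(G)\le2$ or $G\cong E$.
\end{proposition}

\begin{proposition}\label{prop:three}
If $n=6$ and $G$ has a feasible function of value $3$, then $\minrank(G)\le3$ or $G\cong W_j$ for some $j$.
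\end{proposition}

\begin{proposition}\label{prop:designs}
The graph $E$ has a $q$-ary code of length two if and only if orthogonal Latin squares of order $q$ exist. Each $W_j$ has a $q$-ary code of length three if and only if a whirl design of order $q$ exists. If $q\not\equiv2\pmod4$, all four codes exist and can be chosen linear.
\end{proposition}

We now deduce Theorem~\ref{thm:class}. Let $G$ be non-exceptional and $\ell=\ell_q^*(G)$. We claim that $\minrank(G)\le\ell$. If $n-\ell\le2$, this follows from Lemma~\ref{lem:small}. If $\ell=1$, then $\mais(G)=1$, so $G$ is complete and the sum of all messages is a code. If $\ell=2$, apply Proposition~\ref{prop:two}. The only other case is $n=6$ and $\ell=3$, where Proposition~\ref{prop:three} applies. The claim and Lemma~\ref{lem:lift} give part~1.

Next, a whirl design yields orthogonal Latin squares. Fixing the value of $L_3(c,a)$ forces $c=\pi(a)$ for a permutation $\pi$, and then $L_1(a,b)$ and $L_2(b,\pi(a))$ are orthogonal. So neither kind of design exists for $q\in\{2,6\}$.

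The set $13$ is acyclic in $E$, and $135$ is acyclic in each $W_j$. Proposition~\ref{prop:designs} with $q=3$ therefore gives the stated values of $m$. With $q=2$, it gives $\minrank(G)\ge m+1$. Equality holds for $E$ because of the disjoint edges $15$, $24$ and $36$, and for $W_j$ by Lemma~\ref{lem:small}. Parts 2--4 now follow from Lemma~\ref{lem:lift} and Proposition~\ref{prop:designs}.

For Theorem~\ref{thm:main}, only the exceptional graphs matter. Their optimal and linear lengths both equal $m$ if $q\not\equiv2\pmod4$, and both equal $m+1$ if $q\in\{2,6\}$. For every other $q$, we have $\ell_q^*(E)=2<3=\lin_q(E)$. $\hfill\blacksquare$

\section{Proof of Proposition~\ref{prop:two}: Length Two}\label{sec:two}

Let $I(i)=V\setminus(N(i)+i)$, and consider the dual polymatroid
\[
r(A)=|A|+h(V\setminus A)-h(V).
\]
We have $r(V)=2$, and feasibility gives $r(I(i)+i)=r(I(i))+1$. Hence $r(I(i))\le1$. By submodularity, $r(i)=1$ for all $i$, and $r(\{i,j\})=2$ for $j\in I(i)$. Also by submodularity, $r(\{j,k\})=1$ defines an equivalence relation $j\sim k$.

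Take the finest partition of $V$ in which each $I(i)$ lies inside one class. Vertices in the same class are equivalent under $\sim$. For each $i$ with $I(i)\ne\emptyset$, draw an arc from the class of $i$ to the class containing $I(i)$. There are at most $n$ arcs. Each joins two classes that are inequivalent under $\sim$, so there are no loops.

Suppose that this graph on the classes is three-colourable. Let $s_1,s_2,s_3$ be the binary sums of the messages of each colour, and send $s_1+s_2$ and $s_2+s_3$. Each receiver knows all messages of some colour, so it learns all three sums. It also knows the other messages of its own colour, so it can decode.

Otherwise, the underlying simple graph has a subgraph of minimum degree at least three. With at most six edges, this subgraph is $K_4$. Thus $n=6$, every vertex contributes an arc, and there are four classes, which form a tournament. The size of a class equals its out-degree.

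A class with more than one vertex contains a nonempty $I(i)$, and so has an incoming arc. The sizes are therefore $2,2,1,1$, and these out-degrees determine the tournament up to isomorphism. A class of size two has only one incoming arc, so the corresponding $I(i)$ is the whole class. After relabelling,
\[
(I(1),\dots,I(6))=(34,\,5,\,5,\,6,\,6,\,12).
\]
This is $E$. $\hfill\blacksquare$

\section{Proof of Proposition~\ref{prop:three}: Length Three}

\subsection{Four Categories}

Call $i$ an \emph{owner} if $|N(i)|=2$, and call $N(i)+i$ its \emph{block}. Several owners may have the same block. We will show that, if $\minrank(G)>3$, distinct blocks share at most one vertex. This leaves four categories:
\begin{enumerate}
\item There is no block.
\item There is exactly one block, or exactly two disjoint blocks.
\item There are exactly two blocks, and they intersect.
\item There are at least three blocks.
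\end{enumerate}

\subsection{Two Useful Lemmas}

A \emph{constraint on $i$} is a pair $(i,N)$ with $i\notin N$. A polymatroid satisfies it if $N$ determines $i$. A family of vectors satisfies it if $v_i\in\operatorname{span}\{v_j:j\in N\}$.

\begin{lemma}\label{lem:ranktwo}
Let $|U|\le5$. Suppose that one element of $U$ carries at most two constraints, and every other element at most one. If a polymatroid with $h(U)=2$ satisfies the constraints, then so does some family that spans $\F_2^2$.
\end{lemma}

\begin{IEEEproof}
We use induction on $|U|$, with two reductions.
\begin{itemize}
\item If $h(i)=0$, delete $i$ everywhere, discard its constraints, and afterwards set $v_i=0$.
\item If the only constraint on $i$ is $(i,\{j\})$, delete $i$ and that constraint. Replace $i$ by $j$ in all sets $N$, discard any constraint $(j,N)$ that now has $j\in N$, and afterwards set $v_i=v_j$.
\end{itemize}
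In both cases, the restriction of $h$ has value two and satisfies the new constraints. So assume that neither reduction applies. Then no $N$ is empty, and $|N|=1$ can occur only for an element $p$ with two constraints.

We use the three nonzero vectors of $\F_2^2$ as colours. A constraint holds whenever its set $N$ receives two colours.

\emph{Case 1: some constraint $(p,\{j\})$ exists.} Let $J$ consist of $p$ and all such $j$. If $J=\{p,j\}$, then $h(J)\le1$. If $J=\{p,j,k\}$, then $h(J)\le h(j)+h(k)-h(p)<2$. So the set $D$ of elements determined by $J$ is not all of $U$. Merge $D$ into one point, whose elements will share a colour.

Every constraint with $i\in D$ and $N\cap D\neq\emptyset$ then holds. At most five constraints remain. Each has $|N|\ge2$ and $N\not\subseteq D$, so we can choose two distinct points in its set $N$. The chosen pairs form a graph with at most five edges. Colour it properly with three colours, using at least two.

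\emph{Case 2: every $N$ has at least two elements.} Choose a pair in each $N$. There are at most six pairs, so we can colour as before unless they form $K_4$. In that event $|U|=5$, and every element carries a constraint. Let $i$ be the element outside the $K_4$, and let $\{j,k\}$ be the pair chosen for one of its constraints. Give $i,j,k$ one colour, and give the other two elements the other two colours. This constraint holds because $v_i=v_j$, and each of the other five pairs receives two colours.
\end{IEEEproof}

\begin{lemma}\label{lem:four}
Let $n=6$, and let $h$ be feasible of value three. If $h(K)\le2$ for some set $K$ of four vertices, then $G$ has a binary solution of dimension three.
\end{lemma}

\begin{IEEEproof}
Let $V\setminus K=\{u,w\}$. Any five vertices determine the sixth, so $h(K+u)=h(K+w)=3$. Thus $h(K)=2$, and submodularity gives
\begin{equation}\label{eq:indep}
h(A+u)=h(A+w)=h(A)+1\qquad(A\subseteq K).
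\end{equation}
In particular, $K$ determines neither $u$ nor $w$. So $w\in N(u)$ and $u\in N(w)$.

On $U=K+w$, define $h'(A)=h(A+u)-1$. This is a polymatroid with $h'(U)=2$. By feasibility and \eqref{eq:indep}, it satisfies these constraints:
\begin{itemize}
\item $(i,N(i)\setminus\{u\})$, for $i\in K$ with $u,w\in N(i)$;
\item $(i,N(i)\cap K)$, for all other $i\in K$;
\item $(w,N(w)\cap K)$ and $(w,N(u)\cap K)$.
\end{itemize}
For the last one, put $A=N(u)\cap K$. Then $h'(A+w)=h(A+w)-1=h(A)=h'(A)$.

Lemma~\ref{lem:ranktwo} gives vectors $v_i'\in\F_2^2$ for $i\in U$. Set
\[
v_i=(v_i',0)\ \ (i\in K),\qquad v_u=(0,1),\qquad v_w=(v_w',1).
\]
These vectors span $\F_2^3$. Since $v_u+v_w=(v_w',0)$, the listed constraints show that they form a binary solution.
\end{IEEEproof}

\subsection{Basic Ideas}

Fix a feasible $h$ of value three, and assume that $G$ has no binary solution of dimension three. Note that $h(T)\le2$ for every block $T$. We derive six properties.

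\emph{(P1) Every edge $\{i,j\}$ has $h(\{i,j\})=2$.}
Otherwise, $A\mapsto h(A+i+j)-h(\{i,j\})$ is feasible for $G-\{i,j\}$ and has value greater than one. Lemma~\ref{lem:small} gives a solution of dimension two for that graph. Taking $v_i=v_j$ to be a new basis vector extends it to dimension three.

\emph{(P2) Every $N(i)$ has at least two vertices.}
If $N(i)=\emptyset$, delete $i$. If $N(i)=\{j\}$, then $i\notin N(j)$ by (P1); delete $i$ and redirect its incoming arcs to $j$. In both cases, $h$ restricts to a feasible function of value three on a five-vertex graph. Proposition~\ref{prop:two} gives a solution of dimension three, which extends by $v_i=0$ or $v_i=v_j$.

\emph{(P3) If $T$ is a block and $i\notin T$, then $N(i)\not\subseteq T$.}
Otherwise $h(T+i)\le2$, and Lemma~\ref{lem:four} applies. In particular, no $N(i)$ is a block.

\emph{(P4) Distinct blocks share at most one vertex.}
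Suppose that $T$ and $T'$, owned by $i$ and $j$, share two. By (P3), $j\in T$ and $i\in T'$. So $T\cap T'=\{i,j\}$, and this pair is an edge. By (P1), $h(T\cup T')\le2+2-2=2$, and Lemma~\ref{lem:four} applies.

A \emph{Pasch configuration} is a relabelling of the four triples $123,345,156,246$. These are the lines of a Fano plane with one point deleted. So the vertices can be given distinct nonzero vectors of $\F_2^3$ whose only dependent triples are these four.

\emph{(P5) A Pasch configuration that contains all blocks also contains $N(i)$ for some non-owner $i$.}
Otherwise, its vectors form a solution: each owner lies in the span of the rest of its block, and the set $N(i)$ of each non-owner spans $\F_2^3$.

\emph{(P6) Suppose that there are at most two blocks. Let $T$ be one, and let $z\notin T$ be such that $T+z$ meets any other block in at most one vertex. Then some non-owner $i\notin T+z$ has $N(i)\setminus T=\{z\}$.}
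Place the vertices at distinct points of the real projective plane, so that the collinear triples are exactly the blocks and the triples inside $T+z$. The rank function of these points has value three and gives $T+z$ rank two. By Lemma~\ref{lem:four}, it is not feasible.

The constraints of all owners hold, so the constraint of some non-owner $i$ fails. Then $N(i)$ is collinear. It is not a block, so $N(i)\subseteq T+z$ and $i\notin T+z$. Finally, (P3) gives $z\in N(i)$.

\subsection{Category 1: No Block}

There are at least 18 arcs on 15 pairs of vertices, so there is an edge $\{u,w\}$. Place the vertices at distinct points of the real projective plane, so that the collinear triples are exactly those inside $K=V\setminus\{u,w\}$. Each $N(i)$ has at least three vertices, so it either spans the plane or lies in $K$. In the second case $i\in K$, because $\{u,w\}$ is an edge. Thus the rank function is feasible, and Lemma~\ref{lem:four} gives a contradiction.

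\subsection{Category 2: One Block, or Two Disjoint Blocks}

Fix a block $T$, and apply (P6) to each of the three vertices $z\notin T$. This gives three distinct non-owners outside $T$, each with exactly one out-neighbour outside $T$. They are all the vertices outside $T$, so $T$ is the only block.

Six Pasch configurations contain $T$, one for each bijection from $T$ to the pairs in $V\setminus T$. Each of their other triples has two vertices outside $T$, and lies in two of the six configurations. Such a triple can equal $N(i)$ only for a non-owner $i\in T$. There are at most two such vertices, so they account for at most four configurations. This contradicts (P5).

\subsection{Category 3: Two Intersecting Blocks}

Let the blocks be $123$ and $145$. Applying (P6) with $z=6$ gives a non-owner $i\in45$ with $N(i)\subseteq1236$, and a non-owner $j\in23$ with $N(j)\subseteq1456$.

The two blocks extend to a Pasch configuration by adding $246,356$, and to another by adding $256,346$. By (P5), at least two vertices have one of these four triples as their out-neighbourhood. But $i$, $j$, vertex $6$ and two owners are five distinct vertices that do not. This is a contradiction.

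\subsection{Category 4: At Least Three Blocks}

Take three blocks. No two are disjoint, since the third would meet one of them in two vertices. They have no common vertex, since that would need seven vertices. So we may label them $123$, $345$ and $156$. By (P4), the only possible further block is $246$.

By (P5) and (P3), $N(i)=246$ for some $i$, and $246$ is not a block. By symmetry, let $N(1)=246$.

We now try six assignments. Start with a basis $v_1,v_3,v_5$ of $\F_2^3$, and
\[
v_2=v_1+v_3,\qquad v_4=v_3+v_5,\qquad v_6=v_5+v_1.
\]
Then change the vector of one even vertex, as in the table below. The table lists the only pair of equal vectors. It also lists the maximal sets of rank two that have at least three vertices and are not blocks.
\[
\begin{array}{c|c|c|c}
\text{row}&\text{change}&\text{pair}&\text{sets}\\\hline
a&v_2:=v_1&12&1256,\ 124\\
b&v_2:=v_3&23&2345,\ 236\\
c&v_4:=v_3&34&1234,\ 346\\
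d&v_4:=v_5&45&1456,\ 245\\
e&v_6:=v_5&56&3456,\ 256\\
f&v_6:=v_1&16&1236,\ 146
\end{array}
\]
Each row must be \emph{spoiled} by some vertex whose constraint fails.

Every block has rank two in every row. So an owner $i$ spoils a row only if $N(i)$ is the listed pair. It therefore spoils at most one row, and only if $i\in\{3,5\}$.

A non-owner $i$ spoils a row only if $N(i)$ lies in one of the two listed sets. Vertex $1$ thus spoils none. Comparing the sets shows that a non-owner spoils at most two rows. It can spoil two only if $N(i)$ is one of the following nine triples, shown with their rows:
\[
\begin{array}{llll}
\text{without }2:&146\ (d,f),&346\ (c,e),&456\ (d,e);\\
\text{without }4:&126\ (a,f),&236\ (b,f),&256\ (a,e);\\
\text{without }6:&124\ (a,c),&234\ (b,c),&245\ (b,d).
\end{array}
\]

At least three of the vertices $2,\dots,6$ are owners. So at most $1+1+2+2=6$ rows are spoiled, and equality must hold throughout. Thus the owners are $3$, $5$ and one even vertex, with one owner per block. Vertices $3$ and $5$ spoil one row each, the two even non-owners spoil two rows each, and no row is spoiled twice. There are three cases.

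\subsubsection{Vertex 3 owns 123 and vertex 5 owns 156}
Then $4$ owns $345$, and the owners spoil $a$ and $f$. Vertices $2$ and $6$ must spoil $b,c,d,e$. So $(N(2),N(6))$ is $(456,234)$ or $(346,245)$, which gives $W_1$ or $W_3$.

\subsubsection{Vertex 3 owns 345 and vertex 5 owns 156}
Then $2$ owns $123$, and the owners spoil $d$ and $f$. Vertices $4$ and $6$ must spoil $a,b,c,e$. So $N(4)=256$ and $N(6)=234$, which gives $W_2$.

\subsubsection{Vertex 3 owns 123 and vertex 5 owns 345}
Exchanging $2$ with $6$, and $3$ with $5$, gives the previous case. $\hfill\blacksquare$

\section{Proof of Proposition~\ref{prop:designs}: The Exceptional Graphs}

\subsection{The Graph $E$}

Let $L_1,L_2$ be orthogonal, and give $Q$ any abelian group structure. Put $a=x_1+x_2$ and $b=x_3+x_4$, and send
\[
x_5-L_1(a,b),\qquad x_6-L_2(a,b).
\]
Given the codeword, any two of $a,b,x_5,x_6$ determine all four. Every receiver knows two of them. Each of receivers $1$--$4$ also knows the other summand of its sum, so all receivers decode.

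Conversely, a code of length two gives a set $C$ of $q^4$ message vectors whose entropy function $h$ is feasible. In the notation of Section~\ref{sec:two}, the classes of $1,3,5,6$ are pairwise joined by arcs. So $r(\{j,k\})=2$ for distinct $j,k\in1356$, that is, $h(V\setminus\{j,k\})=h(V)$. Hence two vectors of $C$ that agree outside $\{j,k\}$ are equal.

Choose $q^2$ vectors of $C$ with the same $(x_2,x_4)$. Any two of them agree in at most one of the coordinates $1,3,5,6$. So $x_5$ and $x_6$, as functions of $(x_1,x_3)$, are orthogonal Latin squares.

\subsection{The Graphs $W_j$}

Given a whirl design, send
\[
x_2-L_1(x_1,x_3),\quad x_4-L_2(x_3,x_5),\quad x_6-L_3(x_5,x_1).
\]
Given the codeword, any two messages in one of the blocks $123$, $345$, $156$ determine the third. So two messages in a block, together with one outside it, determine all six. The messages in $246$ also determine all six, by the definition of a whirl design. These cases cover every receiver of every $W_j$.

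Conversely, a code of length three gives a set $C$ of $q^3$ message vectors with the same codeword. Call a triple of vertices a \emph{basis} if the projection of $C$ onto it is a bijection to $Q^3$. A triple is a basis if repeatedly adding any $i$ whose $N(i)$ is already present produces $V$. This test shows that $246$ is a basis for each $W_j$, as are
\[
\begin{array}{ll}
W_1:&125,\ 136,\ 234,\ 235,\ 456;\\
W_2:&126,\ 134,\ 145,\ 234,\ 256;\\
W_3:&125,\ 136,\ 235,\ 245,\ 346,\ 356.
\end{array}
\]
Each block takes at most $q^2$ values on $C$. So if a pair in a block lies in a basis, it takes all $q^2$ values and determines the third coordinate of the block.

The lists cover every pair in every block, except for $35$ in $W_2$. In $W_2$, the pair $13$ determines $2$, the pair $15$ determines $6$, and $256$ is a basis. So $135$ is a basis, and $35$ is covered too.

Each block therefore defines a Latin square, and $C$ is parametrized by $(x_1,x_3,x_5)$. Since $246$ is a basis, the three squares form a whirl design.

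\subsection{Linear Codes}

If $q\not\equiv2\pmod4$, let $Q$ be a product of finite fields, each of order at least three. Choose $\lambda\in Q$ such that $\lambda$ and $1-\lambda$ are units. Then $a+b$ and $a+\lambda b$ are orthogonal Latin squares. The squares $a-b$, $b-c$ and $c-\lambda a$ form a whirl design, since their sum is $(1-\lambda)a$. With these choices, the codes above are linear. $\hfill\blacksquare$

\section{Proof of Theorem~\ref{thm:whirl}: Nonlinear Whirl Designs}

We first build a bijection of nearly the required form, except for a correction term that depends on all three arguments. We then enlarge the alphabet, so that three functions of two arguments can supply this term together. The second step uses the masked-product identity of Beaver~\cite{beaver}. Enlarging a design by a vector-space factor is in the spirit of Wilson~\cite{wilson}.

\subsection{The Correction Term}

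Let $R=\mathbb{Z}_{s-1}$, in which $2$ is a unit. Let $S=R\cup\{\infty\}$, with $\infty+t=\infty$ for $t\in R$. Since $s\ge10$, orthogonal Latin squares of order $s$ exist. Transposing one of them gives Latin squares $\phi,\psi$ on $S$ such that
\[
(\alpha,\beta)\mapsto(\phi(\alpha,\beta),\psi(\beta,\alpha))
\]
is a bijection. Let $\chi$ be a Latin square on $S$ with $\chi(\gamma,\alpha)=\infty$ exactly when $\gamma=\alpha$. A relabelled subtraction table of $\mathbb{Z}_s$ will do.

Fix $x,y\in S$. There are $s$ triples $(\alpha,\beta,\gamma)$ with $\phi(\alpha,\beta)=x$ and $\psi(\beta,\gamma)=y$, and exactly one of them has $\gamma=\alpha$. Set $\theta=0$ on that triple. On the other $s-1$ triples, choose $\theta(\alpha,\beta,\gamma)\in R$ so that $\chi(\gamma,\alpha)+\theta(\alpha,\beta,\gamma)$ takes each value in $R$ once. Doing this for all $x,y$ makes
\begin{equation}\label{eq:base}
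(\alpha,\beta,\gamma)\mapsto\bigl(\phi(\alpha,\beta),\,\psi(\beta,\gamma),\,\chi(\gamma,\alpha)+\theta\bigr)
\end{equation}
a bijection of $S^3$, where $\theta=\theta(\alpha,\beta,\gamma)$.

Let $\mathbf a=(\theta(\alpha,\beta,t))_{t\in S}\in R^S$, and let $\mathbf b\in R^S$ be the unit vector at $\gamma$. Then $\mathbf a$ depends only on $(\alpha,\beta)$, $\mathbf b$ depends only on $\gamma$, and their dot product is $\langle\mathbf a,\mathbf b\rangle=\theta$.

\subsection{The Three Squares}

Let $Q=S\times R^S\times R^S\times R$, which has size $s(s-1)^{2s+1}$. For
\begin{gather*}
A=(\alpha,u_1,v_1,w_1),\qquad B=(\beta,u_2,v_2,w_2),\\
C=(\gamma,u_3,v_3,w_3),
\end{gather*}
define
\begin{align*}
L_1(A,B)=\bigl(&\phi(\alpha,\beta),\ u_1+u_2+2\mathbf a,\ v_1+v_2,\\
 &w_1+w_2+2\langle u_2+\mathbf a,v_2\rangle\bigr),\\
L_2(B,C)=\bigl(&\psi(\beta,\gamma),\ u_2+u_3,\ v_2+v_3+2\mathbf b,\\
 &w_2+w_3-2\langle u_2,\mathbf b\rangle\bigr),\\
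L_3(C,A)=\bigl(&\chi(\gamma,\alpha)+w_1,\ u_3+u_1,\ v_3+v_1,\\
 &w_3+w_1\bigr).
\end{align*}

These are Latin squares. Given the value of $L_1$ or $L_2$ and either argument, we recover the coordinates of the other argument from left to right. For $L_3$, we first recover the last three coordinates. Then $w_1$ is known, and $\chi$ gives the first coordinate.

It remains to recover $(A,B,C)$ from the values $X=L_1(A,B)$, $Y=L_2(B,C)$ and $Z=L_3(C,A)$. Numbering their coordinates from $1$ to $4$, compute
\begin{align*}
\bar u&=\tfrac12(X_2+Y_2-Z_2)=u_2+\mathbf a,\\
\bar v&=\tfrac12(X_3+Y_3-Z_3)=v_2+\mathbf b,\\
\bar w&=\tfrac12(X_4-Y_4+Z_4)\\
      &=w_1+\langle u_2+\mathbf a,v_2\rangle+\langle u_2,\mathbf b\rangle.
\end{align*}
Then
\[
\bar w-\langle\bar u,\bar v\rangle=w_1-\langle\mathbf a,\mathbf b\rangle=w_1-\theta.
\]
Subtracting this from $Z_1$ gives $\chi(\gamma,\alpha)+\theta$. Together with $X_1$ and $Y_1$, this determines $(\alpha,\beta,\gamma)$ by \eqref{eq:base}, and hence $\mathbf a$ and $\mathbf b$.

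We now know the three pairwise sums of the $u_i$, and those of the $v_i$. Since $2$ is a unit, they determine all $u_i$ and $v_i$. The last coordinates then determine the $w_i$ in the same way. So $(L_1,L_2,L_3)$ is a whirl design.

Finally, the coordinatewise product of two whirl designs is a whirl design, and the previous section gives one of every odd order greater than one. This covers all odd multiples $q$ of $|Q|$. Each such $q$ is congruent to $2$ modulo $4$, so Theorem~\ref{thm:class} gives $\ell_q^*(W_j)=3$ and $\lin_q(W_j)=4$. $\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{ong14} L. Ong, ``Linear codes are optimal for index-coding instances with five or fewer receivers,'' in \emph{Proc. IEEE ISIT}, 2014; arXiv:1401.7369.
\bibitem{ong17} L. Ong, ``Optimal finite-length and asymptotic index codes for five or fewer receivers,'' \emph{IEEE Trans. Inf. Theory}, 2017; arXiv:1606.05982.
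\bibitem{bbjk} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{matus} F. Mat\'u\v{s}, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol.~203, 1999.
\bibitem{ls} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, 2009; arXiv:0806.1919.
\bibitem{ssa} A. Sharififar, P. Sadeghi, and N. Aboutorab, ``Broadcast rate requires nonlinear coding in a unicast index coding instance of size 36,'' arXiv:2102.01526, 2021.
\bibitem{abksw} F. Arbabjolfaei, B. Bandemer, Y.-H. Kim, E. \c{S}a\c{s}o\u{g}lu, and L. Wang, ``On the capacity region for index coding,'' in \emph{Proc. IEEE ISIT}, 2013; arXiv:1302.1601.
\bibitem{bsp} R. C. Bose, S. S. Shrikhande, and E. T. Parker, ``Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture,'' \emph{Canad. J. Math.}, vol.~12, 1960.
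\bibitem{dfz} R. Dougherty, C. Freiling, and K. Zeger, ``Linearity and solvability in multicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, 2004.
\bibitem{ll} A. Rasala Lehman and E. Lehman, ``Complexity classification of network information flow problems,'' in \emph{Proc. ACM--SIAM SODA}, 2004.
\bibitem{bkl} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379, 2010.
\bibitem{mcj} H. Maleki, V. R. Cadambe, and S. A. Jafar, ``Index coding---an interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.
\bibitem{dsc} S. H. Dau, V. Skachek, and Y. M. Chee, ``Optimal index codes with near-extreme rates,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{oxley} J. Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford University Press, 2011.
\bibitem{beaver} D. Beaver, ``Efficient multiparty protocols using circuit randomization,'' in \emph{Proc. CRYPTO}, 1991.
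\bibitem{wilson} R. M. Wilson, ``Constructions and uses of pairwise balanced designs,'' \emph{Math. Centre Tracts}, vol.~55, 1974.
\end{thebibliography}

\end{document}
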